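# On the bandwidth threshold for the consistency of the recursive estimators of the mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Tsybakov's algorithm for the location of the mode of a density on $\mathbb R^d$, and its companion for the size of the mode. The kernel is $C^1$ and even in each coordinate. The stepsize and the bandwidth are proportional to $n^{-\alpha}$ and $n^{-a}$, with $1/2<\alpha\le1$ and $0<a<(2\alpha-1)/(d+2)$. For densities with bounded second and third derivatives which decrease along the rays from a nondegenerate mode, Djeddour, Mokkadem and Pelletier state strong consistency when $a>(1-\alpha)/4$. We show that, for $d\ge3$, this fails for *every* compactly supported kernel with vanishing second moments: each such kernel gives consistency over the whole class if and only if $a>(1-\alpha)/3$. In contrast, no lower bound on $a$ is needed for nonnegative kernels with Lipschitz gradient, nor for compactly supported kernels on the line.

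*Key words:* location and size of the mode, stochastic approximation, higher-order kernels, stability.

## 1. Introduction

Since Kiefer and Wolfowitz [13] and Blum [5], the stochastic approximation of a maximizer has relied on biased observations of a gradient. The usual way of keeping the iterates bounded is to ask that the product of the stepsize and the bias be summable, and this is still the hypothesis in recent work such as [12]. Blum [4] dispensed with it for difference quotients on the line. General results allowing a nonsummable bias assume boundedness, enforce it by projection, or need a drift which does not fade at infinity (see [6], [15]). The gradient of a smooth density does fade, and Kamanchi et al. [11] stabilize their mode estimator by a penalty, which displaces its limit. The divergence example of [1] has a constant bias. Our purpose is to find how slowly the bandwidth may vanish in the unmodified recursive estimation of a mode.

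Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$, let $\theta$ be the mode, and set $\mu=f(\theta)$. Tsybakov [16] estimates $\theta$ by

$$\theta_n=\theta_{n-1}+\frac{\gamma_n}{h_n^{d+1}}\nabla K\Big(\frac{\theta_{n-1}-X_n}{h_n}\Big),\tag{1}$$

and Djeddour, Mokkadem and Pelletier [7] estimate $\mu$ by

$$\mu_n=(1-\gamma_n)\mu_{n-1}+\frac{\gamma_n}{\tilde h_n^{d}}K\Big(\frac{\theta_{n-1}-X_n}{\tilde h_n}\Big).\tag{2}$$

In the setting of [7], the bias of the gradient is $O(h_n^2)$. The classical argument thus requires $\sum\gamma_nh_n^2<\infty$, whereas the argument of [7] uses only $\sum\gamma_nh_n^4<\infty$.

Our main result is that, for power sequences with summable noise variances, and for each compactly supported higher-order kernel in dimension $d\ge3$, the exact condition is

$$\sum\gamma_nh_n^3<\infty .$$

When this series diverges, $\theta_n$ can go to infinity, although the bias tends to zero uniformly and the true gradient always has an inward component. The density we construct carries a thin ridge, whose width and height depend on the direction. After smoothing, the ridge has a local maximum of height about $h_n^3$. This maximum recedes to infinity as $h_n$ decreases, and takes the iterate with it. A duality argument provides a suitable cross-section for every kernel.

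We also prove that nonnegative kernels with Lipschitz gradient need no summability of the bias. Here the reason is that every outward move of the iterate is accompanied by a gain in the smoothed density as the bandwidth shrinks.

Section 2 contains the statements. Three lemmas are given in Section 3 and proved in Section 4. The main results are proved in Section 5.

## 2. Assumptions and main results

The first two assumptions are those of [7].

**(H1)** $K$ is $C^1$, even in each coordinate, and tends to zero at infinity. Moreover $\int K=1$, $\nabla K$ is bounded, and $\int\|z\|^2|K|$ and $\int\|z\|\,\|\nabla K\|$ are finite.

**(H2)** $f$ is $C^3$, with $D^2f$ and $D^3f$ bounded; $\nabla f(x)^T(x-\theta)<0$ for $x\ne\theta$; and $D^2f(\theta)$ is negative definite.

For the sequences, we keep the upper bounds of [7] on the exponents and drop the lower bounds.

**(S)** $\gamma_n=\gamma_1n^{-\alpha}$, $h_n=h_1n^{-a}$ and $\tilde h_n=\tilde h_1n^{-\tilde a}$ are positive, with

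$$\frac12<\alpha\le1,\qquad 0<a<\frac{2\alpha-1}{d+2},\qquad 0<\tilde a<\frac{2\alpha-1}{d}.$$

**Definition 1.** The algorithm (1)–(2) is *globally consistent* if $(\theta_n,\mu_n)\to(\theta,\mu)$ a.s. for every $f$ satisfying (H2) and every $(\theta_0,\mu_0)$. It *escapes on $f$* if $\mathbb P(\|\theta_n\|\to\infty)>0$ for every $\theta_0$.

**Definition 2.** A kernel satisfying (H1) is of *higher order* if $\int z_i^2K=0$ for all $i$, and if $\int\|z\|^3|K|$ and $\int\|z\|^2\|\nabla K\|^2$ are finite.

An example is the product kernel with factors $\frac{105}{64}(1-3y^2)(1-y^2)_+^2$.

**Theorem 1.** *Let (H1) and (S) hold, and let $K$ be of higher order.*

1. *If $a>(1-\alpha)/3$, the algorithm is globally consistent.*
2. *If $d\ge3$ and $K$ has compact support, there is a density satisfying (H2), and depending only on $K$, on which the algorithm escapes whenever $a\le(1-\alpha)/3$.*
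3. *If $d=2$, the conclusion of Part 2 holds for some compactly supported higher-order kernel.*

**Theorem 2.** *Under (H1) and (S), the algorithm is globally consistent in each of the following cases:*

1. *$K\ge0$ and $\nabla K$ is Lipschitz;*
2. *$d=1$ and $K$ has compact support.*

Part 1 covers the Gaussian and biweight kernels in every dimension. Over the whole class (H1), on the other hand, the classical exponent cannot be improved.

**Proposition 1.** *Under (H1) and (S), the algorithm is globally consistent if $a>(1-\alpha)/2$. For every $d\ge1$, there is a kernel satisfying (H1) for which it escapes on the standard Gaussian density whenever (S) holds with $a<(1-\alpha)/2$.*

**Remark 1.** The exponents

$$\alpha=\frac{d+6}{d+9},\qquad a=\frac{\alpha}{d+6},\qquad \tilde a=\frac{\alpha}{d+4}$$

satisfy (H3)–(H5) of [7], and $a=(1-\alpha)/3$. On the event constructed for Part 2 of Theorem 1, the first coordinate of $\theta_n$ tends to $+\infty$ and $\mu_n\to0$. The same is then true of the averages used in [7]. Thus Proposition 1 and Theorems 1 and 2 of [7] do not hold as stated. Their proof controls the bias $R_n$ through $\sum\gamma_n\|R_n\|^2$, whereas $R_n$ enters the increment of $\|\theta_n-\theta\|^2$ linearly.

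The efficiency statements of [7] are not affected by this point. They have $a\ge1/(d+6)$, which, with (S), gives $a>(1-\alpha)/2$.

**Remark 2.** We do not determine which higher-order kernels fail when $d=2$, nor what happens at $a=(1-\alpha)/2$ for the whole class (H1).

## 3. Some preliminary results

From now on, (H1), (H2) and (S) hold, and $\theta=0$. The letters $c,C$ denote positive constants which may change from line to line. We write $\mathcal F_n=\sigma(X_1,\dots,X_n)$, and $\mathbb E_x$ for the expectation given $\theta_{n-1}=x$. Set

$$\mathcal E=\{\|\theta_n\|\to\infty\},\qquad \Delta_n=\theta_n-\theta_{n-1},\qquad v_n=\gamma_n^2h_n^{-d-2},\qquad T_n=v_n/\gamma_n .$$

By (S), $v_n=v_1n^{-1-\kappa}$ with $\kappa\in(0,1)$, and $T_n\to0$.

A nonnegative function $g$ with Lipschitz gradient satisfies Glaeser's inequality $\|\nabla g\|^2\le Cg$ [9]. Hence $\sqrt f$ is Lipschitz, $f$ tends to zero at infinity, and $f$ and $\nabla f$ are bounded. Note also that $f>0$ everywhere. Set

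$$u(x,h)=\int K(z)f(x-hz)\,dz,\quad u_n=u(\cdot,h_n),\quad \bar f_n(x)=\int\|\nabla K(z)\|^2f(x-h_nz)\,dz .$$

A change of variables and an integration by parts give

$$\mathbb E_x\Delta_n=\gamma_n\nabla u_n(x),\qquad \mathbb E_x\|\Delta_n\|^2=v_n\bar f_n(x)\le Cv_n,\qquad \|\Delta_n\|\le CT_nh_n.\tag{3}$$

By Taylor's formula,

$$|u_n-f|+\|\nabla u_n-\nabla f\|\le Ch_n^2,\qquad |h\,\partial_hu|\le Ch^2,\qquad \|D^2u_n\|\le C.\tag{4}$$

We shall use the Robbins–Siegmund theorem [14]. Let $V_n\ge0$ be adapted, let $b_n\ge0$ be predictable, and let $\varepsilon_n\ge0$ be summable. If $\mathbb E(V_n|\mathcal F_{n-1})\le(1+\varepsilon_n)V_{n-1}-b_n+\varepsilon_n$, then a.s. $V_n$ converges and $\sum b_n<\infty$.

The first lemma follows standard lines (compare [3]).

**Lemma 1.** *Almost surely, $(\theta_n,\mu_n)\to(\theta,\mu)$ outside $\mathcal E$, and $\mu_n\to0$ on $\mathcal E$. If $a>(1-\alpha)/2$, then $\mathbb P(\mathcal E)=0$.*

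The second one adapts to moving sets the usual proof that an attainable attractor is reached with positive probability [2].

**Lemma 2.** *For large $n$, let $g_n^1,\dots,g_n^m$ be continuous functions on an open set $O\subset\mathbb R^d$, and set $D_n=\{x\in O:\max_ig_n^i(x)\le1\}$. Assume that there is a summable sequence $(\varepsilon_n)$ such that, for all large $n$ and all $i$:*

*(i) some $x\in O$ with $\|x\|\le n^a$ satisfies $\max_jg_n^j(x)<0$;*

*(ii) if $\theta_{n-1}=x\in D_{n-1}$, then $\theta_n\in O$ and $g_n^i(\theta_n)-g_{n-1}^i(x)\le Y_n^i$, where $Y_n^i$ is a function of $(x,X_n)$ with $|Y_n^i|\le1/4$ and $\mathbb E_x(Y_n^i)^2\le\varepsilon_n$;*

*(iii) if in addition $g_{n-1}^i(x)\ge0$, then $\mathbb E_xY_n^i\le\varepsilon_n$.*

*Then, for every $\theta_0$, with positive probability $\theta_n\in D_n$ for all large $n$.*

The third lemma provides the cross-section of the ridge. Let $\mathcal C$ be the cone of smooth, even, nonnegative functions on $\mathbb R$ with compact support. Given a function $k$ and a number $q$, set

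$$W_\phi(s,\zeta)=e^{-qs}\int k(y)\,\phi\big(e^s(\zeta-y)\big)\,dy,\qquad \phi\in\mathcal C.\tag{5}$$

**Lemma 3.** *Let $k$ be even, $C^1$ and compactly supported, with $\int k=1$ and $\int y^2k=0$. There exist $q\ge4$ and $\nu\in\mathcal C$ such that, at $(0,0)$, $W_\nu$ is positive, has zero gradient, and has a negative definite diagonal Hessian.*

## 4. Proof of the preliminary results

### 4.1. Proof of Lemma 1

By (3) and (4),

$$\mathbb E_xu_n(\theta_n)\ge u_{n-1}(x)+\gamma_n\|\nabla u_n(x)\|^2-C(v_n+h_n^2/n).$$

Apply the Robbins–Siegmund theorem to $C-u_n(\theta_n)$. Since $\sum\gamma_n=\infty$, a.s. $f(\theta_n)$ has a limit $L$ and $\liminf\|\nabla f(\theta_n)\|=0$. We have $L=0$ exactly on $\mathcal E$. If $L>0$, then $(\theta_n)$ is bounded and has a critical point of $f$ as a cluster point. That point is $\theta$, so $L=\mu$ and $\theta_n\to\theta$.

Write (2) as $\mu_n=(1-\gamma_n)\mu_{n-1}+\gamma_nu(\theta_{n-1},\tilde h_n)+\xi_n$. The martingale $\sum\xi_n$ converges because $\sum\gamma_n^2\tilde h_n^{-d}<\infty$. Then $\mu_n'=\mu_n+\sum_{j>n}\xi_j$ satisfies $\mu'_n=(1-\gamma_n)\mu'_{n-1}+\gamma_n(L+o(1))$, whence $\mu_n\to L$.

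Finally, (H2), (3) and (4) give

$$\mathbb E_x\|\theta_n\|^2\le\|x\|^2+C\gamma_nh_n^2(1+\|x\|^2)+Cv_n .$$

If $a>(1-\alpha)/2$, then $\sum\gamma_nh_n^2<\infty$, so $\|\theta_n\|^2$ converges a.s. ∎

### 4.2. Proof of Lemma 2

Let $z_0$ maximize $K$, and choose a ball centered at $z_0$ on whose boundary $K\le K(z_0)/2$. For all small $p\in\mathbb R^d$, the function $K(z)-p^Tz$ has an interior maximum in this ball. So the range of $\nabla K$ contains a ball centered at $0$.

It follows that the range of the continuous map $(X_1,\dots,X_N)\mapsto\theta_N$ contains a ball centered at $\theta_0$ with radius $c\sum_{n\le N}\gamma_nh_n^{-d-1}$. This radius is of larger order than $N^a$. Since $f>0$, (i) shows that the event $\{\theta_N\in O,\ \max_ig_N^i(\theta_N)<0\}$ has positive probability for all large $N$.

Take $N$ such that $\sum_{n>N}\varepsilon_n\le1/(128m)$, and condition on this event. Let $\tau$ be the first $n>N$ with $\theta_n\notin D_n$. By Doob's inequality, with probability at least $1/2$, the $m$ martingales

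$$\sum_{N<j\le n\wedge\tau}\big[Y_j^i-\mathbb E(Y_j^i|\mathcal F_{j-1})\big]$$

stay in $[-1/8,1/8]$ forever. Suppose that they do and that $\tau<\infty$. Then $g_\tau^i(\theta_\tau)>1$ for some $i$. If $j$ is the last time before $\tau$ at which $g_j^i(\theta_j)<0$, (ii) and (iii) give

$$g^i_\tau(\theta_\tau)\le\frac14+\sum_{n=j+2}^\tau Y_n^i\le\frac14+\frac14+\frac1{128},$$

a contradiction. ∎

### 4.3. Proof of Lemma 3

Set $m_j=\int y^jk$, and let $b$ be the right endpoint of the support of $k$. Let $q$ be the least even integer $j\ge4$ with $m_j\ge0$; if there is none, set $q=4$.

Since $W_\phi$ is even in $\zeta$, its derivatives $\partial_\zeta W_\phi$ and $\partial_s\partial_\zeta W_\phi$ vanish at the origin. It is thus enough to show that the image of $\mathcal C$ by the linear map

$$\phi\mapsto\big(-W_\phi,\ \partial_sW_\phi,\ \partial_s^2W_\phi,\ \partial_\zeta^2W_\phi\big)(0,0)$$

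meets the convex cone $\{(l_0,0,l_2,l_3):l_0,l_2,l_3<0\}$.

Assume that it does not. Separating the two cones gives $(c_0,c_1,c_2,c_3)\ne0$, with $c_0,c_2,c_3\ge0$, such that

$$\int k\,P\phi\ge0\quad\text{for all }\phi\in\mathcal C,\tag{6}$$

where

$$P=-c_0+c_1R+c_2R^2+c_3\frac{d^2}{dy^2},\qquad R=y\frac d{dy}-q .$$

The operator $P$ preserves evenness. Hence the distribution $\lambda=P^*k$ is a nonnegative measure on $(0,\infty)$, carried by $(0,b]$.

*Case $c_2=c_3=0$.* Here $-c_0k-c_1[yk'+(q+1)k]\ge0$ on $(0,\infty)$. If $c_1=0$, then $k\le0$. If $c_1\ne0$, then $y^{q+1+c_0/c_1}k(y)$ is monotone and vanishes for $y>b$. In both situations $k$ has constant sign, which contradicts $m_0=1$ and $m_2=0$.

*Case $c_2+c_3>0$.* The leading coefficient $c_3+c_2y^2$ of $P^*$ is positive on $(0,\infty)$. Let $\Gamma(\cdot,v)$ be the solution of $P^*\Gamma=0$ which vanishes at $v$ and has derivative $-1/(c_3+c_2v^2)$ there. Then

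$$k(y)=\int_{(y,b]}\Gamma(y,v)\,\lambda(dv),\qquad y>0,\tag{7}$$

because the difference of the two sides solves the homogeneous equation and vanishes beyond $b$.

We have $\Gamma(y,v)>0$ when $y<v\le b$ and $y$ is close enough to $b$. So $k\ge0$ near $b$. As $b$ belongs to the support of $k$, all even moments of large order are positive. The definition of $q$ therefore gives $m_{q-2}\le0\le m_q$.

Take $\phi_0\in\mathcal C$ equal to $y^q$ on $[-b-1,b+1]$. Since $Ry^q=0$,

$$\int k\,P\phi_0=-c_0m_q+c_3q(q-1)m_{q-2}\le0 .$$

Applying (6) to $\phi$ and to $\phi_0-\phi$, we get $\int k\,P\phi=0$ for every $\phi\in\mathcal C$ with $\phi\le\phi_0$. Hence $\lambda=0$, and (7) gives $k=0$, a contradiction. ∎

## 5. Proof of the main results

### 5.1. Proof of Part 2 of Theorem 1

#### 5.1.1. The cross-section

Let $k(y)=\int K(\bar z,y)\,d\bar z$ be the last marginal of $K$, and take $q$ and $\nu$ from Lemma 3. Since $k$ takes negative values, there is $\eta\in\mathcal C$ with $W_\eta(0,0)=\int k\eta<0$. Fix $\delta\in(0,1/10)$ so small that, on $Q=[-5\delta,5\delta]^2$,

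$$W_\nu>0>W_\eta,\qquad s\,\partial_sW_\nu<0\ \text{ if }|s|\ge\delta/2,\qquad \zeta\,\partial_\zeta W_\nu<0\ \text{ if }|\zeta|\ge\delta/2 .$$

Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $\chi'<0$ on $(0,1)$. Set

$$\Phi(\rho,z)=\chi(\rho-1)\nu(z)+\epsilon\,\chi(\rho+2)\eta(z),$$

$$W(\rho,s,\zeta)=\chi(\rho-1)W_\nu(s,\zeta)+\epsilon\,\chi(\rho+2)W_\eta(s,\zeta).$$

We fix $\epsilon>0$ small enough that, on $[-7/4,7/4]\times Q$, we have $W>0$ and

$$\begin{aligned}\operatorname{sgn}(s)\,\partial_sW&\le-c&&\text{if }|s|\ge\delta/2,\\ \operatorname{sgn}(\zeta)\,\partial_\zeta W&\le-c&&\text{if }|\zeta|\ge\delta/2,\\ \operatorname{sgn}(\rho)\,\partial_\rho W&\le-c&&\text{if }|\rho|\ge9/8.\end{aligned}\tag{8}$$

The last line follows from $W_\nu>0$ when $\rho>0$, and from $W_\eta<0$ when $\rho<0$. Thus $W$ is confining in $\rho$, although $\Phi$ is nonincreasing in $\rho$.

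#### 5.1.2. The density

Let $\sigma$ be smooth and nondecreasing, with $\sigma=0$ on $[0,\delta]$ and $\sigma(t+2\delta)=\sigma(t)+2\delta$. For $t\ge2$, set

$$B(t)=\sigma(t)^{-1/2}e^{(q-3)\sigma(t)},\qquad A(t)=e^{-qt}B(t).$$

The function $B$ is nondecreasing, and constant on each interval $[2j\delta,(2j+1)\delta]$. Its role is to turn the exponent $q$ into the exponent $3$. Indeed $A(t)\asymp t^{-1/2}e^{-3t}$, and the derivatives of $A$ are $O(A)$.

Write $x=(\bar x,y)$ with $y\in\mathbb R$ and $\bar x=(x_1,x')\in\mathbb R\times\mathbb R^{d-2}$. On $O=\{x'\ne0\}$, define

$$r=\|\bar x\|,\qquad t=x_1/\|x'\|,\qquad w=re^{-t}.$$

The gradients of $r$, $t$ and $y$ are orthogonal, and $\|\nabla t\|=(1+t^2)/r$. Where $t\ge2$ and $r\ge c$, we have $\|D^jt\|\le Ct^{j+1}$ for $j\le3$. Set

$$F(x)=[1-\chi(t-2)]\,A(t)\,\Phi(r-\log t,\ y/w)$$

if $x\in O$ and $t>2$, and $F(x)=0$ otherwise.

Along a ray from the origin, $t$ and $y/w$ are constant and $r$ increases. Hence $F$ is nonincreasing along rays. Where $F\ne0$, we have $|y|\le Cw$, so that $\|x\|\le Cr$, and also $t>e^{r-2}$. Hence $F$ is bounded and integrable.

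On $O\cap\{\|x\|>1/2\}$, a derivative of $F$ of order $i$ in $y$ and $j$ in $\bar x$, with $i+j\le3$, vanishes off the support of $F$. On the support, it is bounded by

$$CA(t)\,w^{-i}t^{2j}\le Ce^{-(3-i)t}t^{2j-1/2}.\tag{9}$$

This tends to zero as $t\to\infty$, and $t\to\infty$ when $x'\to0$ within that part of the support. So $F$ is $C^3$ on $\{\|x\|>1/2\}$, with bounded derivatives.

Set $G(x)=\exp(-e^{\|x\|^2})$ and, with a normalizing constant $Z$,

$$f(x)=Z^{-1}\Big\{\chi(\|x\|-1)\sup F+[1-\chi(\|x\|-1)]F(x)+G(x)\Big\}.$$

The sum of the first two terms is $C^3$, nonincreasing along rays, and constant near $0$. The term $G$ makes the radial derivative negative and the Hessian at $0$ negative definite. So $f$ satisfies (H2), and it depends only on $K$.

#### 5.1.3. The drift near the ridge

For large $n$, define $t_n\to\infty$ by $e^{-t_n}\log t_n=h_n$, and set $r_n=\log t_n$ and $A_n=A(t_n)$. Then $t_n\sim a\log n$, and

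$$0<t_n-t_{n-1}\le\frac Cn,\qquad 0<r_n-r_{n-1}\le\frac C{nt_n},\qquad A_n\asymp\frac{h_n^3}{t_n^{1/2}(\log t_n)^3}.$$

The assumption $a\le(1-\alpha)/3$ gives $\gamma_nh_n^3\ge c/n$. Therefore

$$n\,t_n\gamma_nA_n\to\infty.\tag{10}$$

Let $\tau_n$ be the least multiple of $2\delta$ which is at least $t_n+\delta$. We apply Lemma 2 to the six functions

$$g_n^1=\frac{t-\tau_n}\delta,\quad g_n^2=\frac{t_n-t}\delta-1,\quad g_n^{3,4}=\pm4(r-r_n)-5,\quad g_n^{5,6}=\pm\frac y{\delta h_n}-1 .$$

Thus

$$D_n=\{t_n-2\delta\le t\le\tau_n+\delta,\ \ |r-r_n|\le3/2,\ \ |y|\le2\delta h_n\}.$$

Condition (i) holds at any point with $(t,r,y)=(t_n,r_n,0)$.

Let $x\in D_{n-1}$. All the estimates below are uniform in $x$. Set

$$\rho=r-\log t,\qquad s=\log(h_n/w)=t-t_n+\log(r_n/r),\qquad \zeta=y/h_n .$$

Then $\rho=r-r_{n-1}+o(1)$ and $s=t-t_{n-1}+o(1)$. So $(\rho,s,\zeta)\in[-7/4,7/4]\times Q$ for large $n$.

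Within distance $Ch_n$ of $x$, we have $Zf=F+G$, $A(t)\asymp A_n$ and $w\asymp h_n$. There $G$ and $\nabla G$ are $o(A_n)$, since the norm is at least $\log t_n-2$. Smoothing $F$ in the last coordinate alone gives, by (5),

$$\Lambda(x):=\int k(z)F(\bar x,y-h_nz)\,dz=B(t)\,(h_n/r)^q\,W(\rho,s,\zeta).$$

As $K$ has compact support, smoothing in $\bar x$ displaces the argument by $O(h_n)$. It follows from (9) that

$$Z\nabla_{\bar x}u_n-\nabla_{\bar x}\Lambda=O(h_nA_nt_n^4)+o(A_n)=o(A_n),$$

$$Z\partial_yu_n-\partial_y\Lambda=O(A_nt_n^2)=o(A_n/h_n).$$

Set $\beta=Z^{-1}B(t)(h_n/r)^q\asymp A_n$. Differentiating $\Lambda$ with respect to $t$, $r$ and $y$, and using the orthogonality of their gradients, we obtain

$$\begin{aligned}\nabla t^T\nabla u_n&=\beta\,\|\nabla t\|^2\big[(B'/B)W+\partial_sW+o(1)\big],\\ \nabla r^T\nabla u_n&=\beta\,[\partial_\rho W+o(1)],\\ \partial_yu_n&=\beta\,h_n^{-1}[\partial_\zeta W+o(1)].\end{aligned}\tag{11}$$

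#### 5.1.4. Confinement

Take $Y_n^1=[t(\theta_n)-t(x)]/\delta$. This dominates the increment of $g^1$, because $(\tau_n)$ is nondecreasing. For $i\ge2$, take $Y_n^i=g_n^i(\theta_n)-g_{n-1}^i(x)$.

By (3), $\|\Delta_n\|=o(h_n)$ and $\mathbb E_x\|\Delta_n\|^2\le Cv_nA_n\le Cv_nh_n^3$. Hence $\theta_n\in O$, the $Y_n^i$ tend to zero uniformly, and $\mathbb E_x(Y_n^i)^2\le C(v_n+n^{-2})$. This is (ii).

To check (iii), we expand $t$ and $r$ to the first order. The remainders have expectation at most $Ct_n^3\,\mathbb E_x\|\Delta_n\|^2\le Cv_n$. We then use (8) and (11).

- If $g^1_{n-1}(x)\ge0$, then $t\in[\tau_{n-1},\tau_{n-1}+\delta]$. So $B'(t)=0$ and $s\ge\delta/2$, whence $\mathbb E_xY_n^1\le Cv_n$.
- If $g^2_{n-1}(x)\ge0$, then $s\le-\delta/2$. Since $(B'/B)W\ge0$ and $\|\nabla t\|^2\ge t_n$, we get $\mathbb E_xY_n^2\le-c\gamma_nA_nt_n+C/n+Cv_n$.
- If $g^{3,4}_{n-1}(x)\ge0$, then $\pm\rho\ge9/8$, and $\mathbb E_xY_n^{3,4}\le-c\gamma_nA_n+C/(nt_n)+Cv_n$.
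- If $g^{5,6}_{n-1}(x)\ge0$, then $\pm\zeta\ge\delta$, and $\mathbb E_xY_n^{5,6}\le-c\gamma_nA_nh_n^{-2}+C/n$.

By (10), each bound is at most $Cv_n$ for large $n$. So, with positive probability, $\theta_n\in D_n$ for all large $n$. On this event, the first coordinate of $\theta_n$ is $\log\log n+O(1)$. ∎

### 5.2. Proof of Part 3 of Theorem 1

Take $K(z)=k(z_1)k(z_2)$, where $k$ is smooth, even and compactly supported, equals $1-y^2$ on $[-2,2]$, and satisfies $\int k=1$ and $\int y^2k=0$. Smoothing and slightly rescaling the indicator of $[-\sqrt2,\sqrt2]$ gives $\nu\in\mathcal C$, nonincreasing on $[0,\infty)$ and supported in $(-2,2)$, with $\int y^2\nu=\frac23\int\nu$. For $q=3$, we have, near the origin,

$$W_\nu(s,\zeta)=e^{-4s}\Big(1-\zeta^2-\tfrac23e^{-2s}\Big)\int\nu .$$

This function has zero gradient and a negative definite diagonal Hessian at $(0,0)$. For small $\delta$, it thus satisfies the first two lines of (8) on $Q$.

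For $x=(x_1,y)$, set $t=x_1^2$ and $F(x)=e^{-3t}\nu(e^ty)$. The function $F$ is smooth, nonincreasing in $|x_1|$ and in $|y|$, and has bounded derivatives up to order three. So $f=(F+G)/Z$ satisfies (H2).

We repeat Sections 5.1.3 and 5.1.4 without the variable $r$. We take $O=\mathbb R^2$, $t_n=\log(1/h_n)$, $A_n=h_n^3$, and the four functions

$$\pm(t-t_n)/\delta-1,\qquad \pm y/(\delta h_n)-1 .$$

Now $\Lambda=h_n^3W_\nu(t-t_n,y/h_n)$, and the bounds on $Z\nabla u_n-\nabla\Lambda$ are unchanged. The first and third lines of (11) hold with $W=W_\nu$, $B'=0$, $\beta=h_n^3/Z$ and $\|\nabla t\|^2=4t$. Since (10) also holds, Lemma 2 applies as before. ∎

### 5.3. Proof of Part 1 of Theorem 1

By Lemma 1, we have to prove that $\mathbb P(\mathcal E)=0$, and we may assume that $a\le(1-\alpha)/2$. Then $T_n=o(h_n^2)$ and $\|\Delta_n\|=o(h_n^3)$. As $K$ is of higher order and $\sqrt f$ is Lipschitz,

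$$|u_n-f|\le Ch_n^3,\qquad |u_n-u_{n-1}|\le Ch_n^3/n,\qquad \bar f_n\le C(f+h_n^2).$$

For a unit vector $e$ and $l=f(x)^{1/3}$, we have

$$0\le f(x+le)+f(x-le)\le2f(x)+l^2e^TD^2f(x)e+Cl^3 .$$

Since $\|D^2u_n-D^2f\|\le Ch_n$, it follows that $-D^2u_n\le C(f^{1/3}+h_n)I_d$.

Fix $b\in(1-\alpha,3a)$. For large $N$, set $H=H_N=N^{-b}$, so that $h_N^3=o(H)$. For $n\ge N$, we have $u_n+H\ge(f+H)/2$, and we set

$$\varphi_n=\frac H{u_n+H}\in(0,2].$$

Let $n>N$, $\theta_{n-1}=x$, and $U=u_n(x)+H$. The segment from $x$ to $\theta_n$ has length $o(H)$. Along it, $u_n+H\asymp U$ and $\|\nabla u_n\|^2\le2\|\nabla u_n(x)\|^2+CU^2$. Therefore, on this segment,

$$D^2\varphi_n\le CH\big[U^{-5/3}+U^{-3}\|\nabla u_n(x)\|^2\big]I_d .$$

Moreover $\mathbb E_x\|\Delta_n\|^2\le Cv_nU^{2/3}$, and $T_nU^{-1/3}\le CT_n/h_n\to0$. Taylor's formula thus gives, for large $N$,

$$\mathbb E_x\varphi_n(\theta_n)\le\varphi_{n-1}(x)-\frac{\gamma_nH\|\nabla u_n(x)\|^2}{2U^2}+C\Big(v_n+\frac{h_n^3}{nH}\Big).\tag{12}$$

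The sum $e_N$ of the last terms over $n>N$ tends to zero as $N\to\infty$.

On $\mathcal E$, $\varphi_n(\theta_n)\to1$ as $n\to\infty$. By (12) and Fatou's lemma,

$$\mathbb P(\mathcal E|\mathcal F_N)\le\frac{H_N}{u_N(\theta_N)+H_N}+e_N .$$

By Lévy's zero-one law, the left-hand side tends to $1$ a.s. on $\mathcal E$. So, a.s. on $\mathcal E$, $f(\theta_N)\le H_N$ for all large $N$.

Inequality (12) also shows that

$$\Xi_N=\sum_{n>N}\frac{\gamma_nH_N\|\nabla u_n(\theta_{n-1})\|^2}{(u_n(\theta_{n-1})+H_N)^2}$$

has bounded expectation. On $\mathcal E$, the denominators are at most $9H_N^2$ for large $N$. By the Cauchy–Schwarz inequality,

$$\sum_{N<n\le2N}\gamma_n\|\nabla u_n(\theta_{n-1})\|\le C\big(N^{1-\alpha-b}\,\Xi_N\big)^{1/2}.$$

The sum of the right-hand sides over $N=2^j$ has finite expectation. So the series of the drifts converges absolutely, a.s. on $\mathcal E$. The martingale part of $\theta_n$ converges too, since $\sum v_n<\infty$. Thus $\theta_n$ has a finite limit a.s. on $\mathcal E$, which forces $\mathbb P(\mathcal E)=0$. ∎

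### 5.4. Proof of Part 1 of Theorem 2

By Lemma 1, we may assume that $\alpha<1$. Glaeser's inequality for $K$ gives $\bar f_n\le Cu_n$. Since $K\ge0$,

$$x^T\nabla u+h\,\partial_hu=\int K(z)\,(x-hz)^T\nabla f(x-hz)\,dz\le0.\tag{13}$$

Set $w_n=\gamma_n/\log(h_{n-1}/h_n)$. Then

$$w_n\asymp n^{1-\alpha},\qquad \frac{w_n}{w_{n-1}}=1+\frac{1-\alpha}n+O(n^{-2}),\qquad w_nT_n\to0 .$$

By (13) and (4), $x^T\nabla u_n(x)\le Ch_n^2$. Hence, for large $n$,

$$\mathbb E_x\|\theta_n\|^2/w_n\le\|x\|^2/w_{n-1}+C(h_n^2/n+v_n),$$

and so

$$\|\theta_n\|^2=O(w_n)\quad\text{a.s.}\tag{14}$$

The second derivative of $u$ with respect to $\log h$ is bounded for $h\le h_1$. Thus (13) also gives

$$\gamma_nx^T\nabla u_n(x)\le w_n[u_n(x)-u_{n-1}(x)]+Cn^{-1-\alpha}.\tag{15}$$

Set $P_n=w_nu_n(\theta_n)\ge0$ and $V_n=P_n-\|\theta_n\|^2/2$. For $x=\theta_{n-1}$, we have $w_nu_n(x)\le C(P_{n-1}+1)$, and

$$\mathbb E_xP_n\ge w_nu_n(x)+w_n\gamma_n\|\nabla u_n(x)\|^2-Cv_nw_nu_n(x).$$

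When we subtract $\mathbb E_x\|\theta_n\|^2/2$ and use (15), the terms $w_nu_n(x)$ cancel. What remains is

$$\mathbb E(V_n-V_{n-1}|\mathcal F_{n-1})+\varepsilon_n\ge b_nP_{n-1}+w_n\gamma_n\|\nabla u_n(\theta_{n-1})\|^2,\tag{16}$$

where $\varepsilon_n=C(v_n+n^{-1-\alpha})$ and $b_n=(1-\alpha)/n-C(v_n+n^{-2})$.

Start from an index beyond which $b_n>0$, and let $S_n$ be the partial sums of the left-hand side of (16). Then $S_n$ is nondecreasing, and $V_n=S_n+M_n+O(1)$ for a square integrable martingale $M_n$.

As $w_n\|\Delta_n\|$ is bounded, the conditional variance of $V_n$ is at most

$$Cv_nu_n(x)\big[w_n^2\|\nabla u_n(x)\|^2+\|x\|^2+1\big].$$

By (14) and $w_nT_n\to0$, this is a.s. $O\big(w_n\gamma_n\|\nabla u_n(x)\|^2+v_n(P_{n-1}+1)\big)$. Since $v_n=o(b_n)$, (16) gives $\langle M\rangle_n=O(1+S_n)$ a.s. The strong law for square integrable martingales, in the form $M_n=O(1+\langle M\rangle_n^{2/3})$ a.s. [8], yields

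$$V_n=S_n+O(1+S_n^{2/3})\quad\text{a.s.}\tag{17}$$

In particular, $V_n$ is bounded below. On $\mathcal E$, this implies $P_n\to\infty$, and then $S_n\to\infty$ by (16). As $P_{n-1}\ge V_{n-1}$, (16) and (17) give

$$S_n\ge S_{n-1}\big[1+b_n\big(1-O(S_{n-1}^{-1/3})\big)\big].$$

This first shows that $S_n$ grows at least like a power of $n$. Hence $\sum b_nS_{n-1}^{-1/3}<\infty$, and the same inequality then gives $\liminf S_n/n^{1-\alpha}>0$. Thus, a.s. on $\mathcal E$,

$$\liminf u_n(\theta_n)\ge\liminf V_n/w_n>0 .$$

But $u_n(\theta_n)\to0$ on $\mathcal E$. So $\mathbb P(\mathcal E)=0$. ∎

### 5.5. Proof of Part 2 of Theorem 2

Let $K$ be supported in $[-b,b]$, with $b\ge1$. For a small $\epsilon>0$ and a large $N$, consider the block of times $N<n\le(1+\epsilon)N$. Condition on $\theta_N$, and set $x_*=\max(\theta_N,1)$ and $L=(\log N)^{-2}$. We claim that, uniformly in $\theta_N$,

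$$\mathbb P(\theta_n>x_*+3L\text{ for some }n\text{ in the block})=O\big(N^{-\kappa}(\log N)^6\big).\tag{18}$$

Along the sequence $N_{j+1}=\lfloor(1+\epsilon)N_j\rfloor$, both these probabilities and the lengths $L$ are summable. So (18) gives $\sup\theta_n<\infty$ a.s. By symmetry $\inf\theta_n>-\infty$, and Lemma 1 concludes.

Suppose first that $f(x_*+L)\le N^{-2}$. With probability $1-O(1/N)$, no observation of the block falls in $[x_*+L,x_*+4L]$. The iterate then cannot move from a point of $[x_*+2L,x_*+3L]$, and its steps are too short to jump over this interval. So (18) holds.

Otherwise, $\log f$ decreases by at most $3\log N$ on $[x_*,x_*+L]$. This interval then contains an interval $J=[p-3l,p+3l]$, with $l\asymp(\log N)^{-3}$, on which $\log f$ decreases by at most $\epsilon$. We bound the probability of crossing $[p-l,p+l]$ with a test function borrowed from the theory of one-dimensional diffusions [10].

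*The test function.* Set $h=h_N$ and

$$g=-f',\qquad \bar g(x)=\frac1h\int_{|y-x|\le2bh}g(y)\,dy,\qquad D=\frac12T_Nf(p)\int K'^2 .$$

Note that $g>0$ on $J$. The steps in the block are bounded by $\ell=CT_Nh=o(h)$. Let $x,x'$ be within $h$ of $[p-l,p+l]$, with $|x-x'|\le\ell$. As $K$ is Lipschitz, we have, for $n$ in the block,

$$u_n'(x)=u_N'(x')+O(\epsilon)\bar g(x'),\qquad |u_n'(x)|\le C\bar g(x'),\qquad \mathbb E_x\Delta_n^2=2\gamma_nD\,(1+O(\epsilon)).$$

Set $\beta=-(u_N'+M\epsilon\bar g)/D$, where $4bM\epsilon\le1/2$. Since $h\bar g\le C\epsilon f(p)$, we have $\ell|\beta|=O(\epsilon)$. The constants in these estimates depend neither on $\epsilon$ nor on $M$.

Let $\Psi$ vanish on $(-\infty,p-l]$ and satisfy

$$\Psi'(x)=\int_{p-l}^x\exp\Big(\int_y^x\beta\Big)dy,\qquad x\ge p-l .$$

Then $\Psi''=1+\beta\Psi'$ to the right of $p-l$, and $\Psi'(x')=(1+O(\epsilon))\Psi'(x)+O(\ell)$. For large $M$ and small $\epsilon$, it follows that

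$$\Psi''(x')\le2-D^{-1}\Psi'(x)\big[u_n'(x)+cM\epsilon\,|u_n'(x)|\big].$$

This also holds for $x'<p-l$, since then $\Psi'(x)=O(\ell)$. We choose $M$ large, and then $\epsilon$ small. In Taylor's formula, the terms containing $\Psi'(x)$ now have a nonpositive sum. So

$$\mathbb E_x\Psi(\theta_n)\le\Psi(x)+\mathbb E_x\Delta_n^2\le\Psi(x)+Cv_n\qquad\text{for all }x\le p+l .$$

By optional stopping, the probability in (18) is at most $CN^{-\kappa}/\Psi(p+l)$.

*A lower bound on $\Psi(p+l)$.* Fix an integer $m>1/a$, and set $\omega(z)=(1-(z-p)^2/l^2)_+^m$. On each half of $[p-l,p+l]$, $|\omega'|$ is a probability density bounded by $2m/l$. Two independent points with these densities enclose $z$ with probability $\omega(z)$. By Jensen's inequality,

$$\Psi(p+l)\ge\Big(\frac l{2m}\Big)^2\exp\Big(\int\beta\omega\Big).$$

Moreover,

$$D\int\beta\omega=\int_Jg(y)\Big[\int K(z)\omega(y+hz)\,dz-M\epsilon\int_{|z|\le2b}\omega(y+hz)\,dz\Big]dy .$$

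If $|y-p|\le l-Rh$, then $\omega(y+hz)=\omega(y)(1+O(1/R))$ for $|z|\le2b$. So the bracket is nonnegative there, for a large constant $R$. Elsewhere it is $O((h/l)^m)$. As $\int_Jg\le f(p)$ and $T_N\ge c/N$, we get

$$\int\beta\omega\ge-C(h/l)^m/T_N\to0 .$$

Hence $\Psi(p+l)\ge cl^2$, which proves (18). ∎

### 5.6. Proof of Proposition 1

The first assertion is contained in Lemma 1. For the second one, take a smooth radial $K$ with $\int K=1$ and

$$K(z)=-\|z\|^{-d-2}(\log\|z\|)^{-2}\qquad\text{for }\|z\|\ge2 .$$

It satisfies (H1). Choose $\epsilon\in(0,a)$ with $(d+4)\epsilon<1-\alpha-2a$. We apply Lemma 2 with $O=\mathbb R^d$, the single function $g_n(x)=n^\epsilon-\|x\|$, and

$$Y_n=n^\epsilon-(n-1)^\epsilon-x^T\Delta_n/\|x\| .$$

Condition (i) is clear, and (ii) follows from (3) and the convexity of the norm.

If $0\le g_{n-1}(x)\le1$, then $\|x\|\sim n^\epsilon$. On the event $\{\|X_n\|\le\|x\|/2\}$, the expression of $K$ gives

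$$x^T\Delta_n/\|x\|\ge c\,\gamma_nh_n^2\,n^{-(d+3)\epsilon}(\log n)^{-2},$$

which is of larger order than $n^{\epsilon-1}$. The complementary event has probability $O(e^{-cn^{2\epsilon}})$, and $\Delta_n$ is bounded. So $\mathbb E_xY_n\le0$ for large $n$, which is (iii). With positive probability, $\|\theta_n\|\ge n^\epsilon-1$ for all large $n$. ∎

## References

[1] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1999, 1–68.

[3] D. P. Bertsekas, J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* **10** (2000), 627–642.

[4] J. R. Blum. Approximation methods which converge with probability one. *Ann. Math. Statist.* **25** (1954), 382–386.

[5] J. R. Blum. Multidimensional stochastic approximation methods. *Ann. Math. Statist.* **25** (1954), 737–744.

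[6] A. Dieuleveut, G. Fort, E. Moulines, H.-T. Wai. Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147.

[7] K. Djeddour, A. Mokkadem, M. Pelletier. On the recursive estimation of the location and of the size of the mode of a probability density. *Serdica Math. J.* **34** (2008), 651–688.

[8] M. Duflo. *Random Iterative Models.* Springer, 1997.

[9] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13** (1963), 203–210.

[10] K. Itô, H. P. McKean. *Diffusion Processes and Their Sample Paths.* Springer, 1965.

[11] C. Kamanchi, R. B. Diddigi, K. J. Prabuchandran, S. Bhatnagar. An online sample based method for mode estimation using ODE analysis of stochastic approximation algorithms. *IEEE Control Systems Letters* (2019); arXiv:1902.03806.

[12] R. L. Karandikar, M. Vidyasagar. Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications. arXiv:2312.02828.

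[13] J. Kiefer, J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* **23** (1952), 462–466.

[14] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In: *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.

[15] V. B. Tadić, A. Doucet. Asymptotic bias of stochastic gradient search. arXiv:1709.00291.

[16] A. B. Tsybakov. Recurrent estimation of the mode of a multidimensional distribution. *Problems Inform. Transmission* **26** (1990), 31–37.
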